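# A Short Convergence Proof for Weighted-MOCU Active Learning

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayesian active learning by weighted mean objective cost of uncertainty (MOCU) chooses each query by looking one label ahead. Zhao et al. (2021a) showed that, for binary classification, this myopic rule drives the MOCU to zero almost surely. Their proof passes through five lemmas and invokes posterior consistency. In this paper, we derive the same theorem from one elementary inequality: the acquisition value of a candidate is at least a constant times the fourth power of the uncertainty cost at that candidate. Expected acquisition values telescope, so the fourth powers of the MOCU have a finite sum, and the theorem follows. The proof uses no posterior consistency, martingale convergence theorem, continuity or compactness. It also yields a convergence rate.

## 1 INTRODUCTION

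When labels are costly, a learner can save effort by deciding which ones to request. Expected Loss Reduction (ELR) requests the label that most reduces the expected classification error (Roy & McCallum, 2001). Under the 0-1 loss, however, a single label may be unable to change any prediction. ELR then scores every candidate as zero, even if the classifier is still suboptimal. Zhao et al. (2021a) addressed this by reweighting the MOCU of Yoon et al. (2013). Their main result, Theorem 1 of that paper, says that the MOCU tends to zero almost surely under the reweighted rule.

To our knowledge, the original proof is the only published proof of that theorem. It has four stages. First, the weighted MOCU is shown to be concave in the posterior. Second, an analysis of the equality case in Jensen's inequality shows that the acquisition function vanishes identically only if the MOCU is zero. Third, posterior consistency is applied to the candidates queried infinitely often, which shows that the acquisition values tend to zero. Fourth, the statement about exact zeros is applied in the limit, a step that implicitly needs continuity and compactness.

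Related guarantees exist for other acquisition functions. Zhao et al. (2021b) treat a smoothed MOCU, and Tan et al. (2021; 2023) adapt the original argument to strictly proper scoring rules. For Gaussian process designs, Bect et al. (2019) build on DeGroot (1962) and use a supermartingale to show that the expected gains tend to zero. Their idea could replace the third stage above, but it would leave the other three.

In this paper, we replace the qualitative analysis by an explicit bound. We make three contributions: 1. We bound the acquisition function from below by a short second-moment calculation. 2. We deduce the convergence theorem, under its original hypotheses, by summing that bound. 3. As by-products, we obtain a rate and show that the learned classifier is optimal after finitely many queries.

Two ideas are borrowed. Examining the effect of a query at the queried point itself comes from the proof of Lemma 4 in Zhao et al. (2021a). Bounding a power of the regret by an expected gain and then telescoping is the pattern of information-ratio arguments for bandits (Russo & Van Roy, 2016; Lattimore & György, 2021), and is close to the approach of Bect et al. (2019). The new ingredient is the inequality in Lemma 1 below. No result of these papers is assumed.

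## 2 BACKGROUND

**Optimal Bayesian classifier.** Let $\mathcal X$ be a finite pool of $N_x$ candidates with a distribution $p(x)$, and let $\Theta$ be a finite set of models $p(y|x,\theta)$. We name the two labels $-1$ and $+1$, and write

$$\eta(x,\theta)=p(+1|x,\theta)-p(-1|x,\theta)\in[-1,1]$$

for the mean label. A classifier $\psi$ errs at $x$ with probability $C_\theta(\psi,x)=\frac12\big(1-\psi(x)\eta(x,\theta)\big)$. Hence the optimal classifier $\psi_\theta$ of model $\theta$ predicts the sign of $\eta(x,\theta)$. For a distribution $\pi$ on $\Theta$, the optimal Bayesian classifier (OBC) $\psi_\pi$ minimizes the $\pi$-average error by predicting the sign of $\mathbb E_\pi[\eta(x,\theta)]$. Either label may be used at a tie.

**MOCU and weighted MOCU.** The uncertainty cost at $x$ is

$$K(x,\pi)=\mathbb E_\pi[C_\theta(\psi_\pi,x)-C_\theta(\psi_\theta,x)].$$

Write $t^\pm=\max(\pm t,0)$. Predicting $-1$ has excess error $\eta^+$, and predicting $+1$ has excess error $\eta^-$. The OBC takes the smaller average, so

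$$K(x,\pi)=\min\big\{\mathbb E_\pi[\eta(x,\theta)^+],\ \mathbb E_\pi[\eta(x,\theta)^-]\big\}\in[0,\tfrac12].\tag{1}$$

Fix $0<c\le1$ and put $T(k)=k-ck^2$. The MOCU and the weighted MOCU are the nonnegative quantities

$$\mathcal M(\pi)=\sum_{x}p(x)K(x,\pi),\qquad \mathcal M^w(\pi)=\sum_{x}p(x)\,T(K(x,\pi)).\tag{2}$$

**Active learning.** Let $p(y|x)=\mathbb E_\pi[p(y|x,\theta)]$. When this is positive, let $\pi_{x,y}(\theta)=\pi(\theta)p(y|x,\theta)/p(y|x)$ be the posterior after observing $(x,y)$. The acquisition function is

$$U^w(x;\pi)=\mathcal M^w(\pi)-\mathbb E_{p(y|x)}[\mathcal M^w(\pi_{x,y})].\tag{3}$$

Starting from a prior $\pi^0$, iteration $n\ge0$ queries a maximizer $x_n\in\mathcal X$ of $U^w(\,\cdot\,;\pi^n)$, receives a label $y_n$, and sets $\pi^{n+1}=\pi^n_{x_n,y_n}$. Ties may be broken by any rule based on the past observations and independent randomness. As in the original theorem, a candidate may be queried repeatedly, and each query returns a fresh label. We write $\mathbb P_\theta$ and $\mathbb E_\theta$ for probability and expectation when the labels come from model $\theta$.

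## 3 CONVERGENCE OF WEIGHTED-MOCU ACTIVE LEARNING

### 3.1 A LOWER BOUND ON THE ACQUISITION FUNCTION

We need one lemma, which is proved in Appendix A.

**Lemma 1** *For every distribution $\pi$ on $\Theta$ and every $x\in\mathcal X$,*

$$U^w(x;\pi)\ \ge\ c\,p(x)\,K(x,\pi)^4 .$$

The idea is to keep the current predictions after the new label arrives, which can only understate the gain. The cost of a fixed prediction is linear in the posterior, so the quadratic $T$ turns the gain into a variance. At the queried point, this variance is at least $K^4$.

### 3.2 THE CONVERGENCE THEOREM

Summing the lemma over the iterations gives the theorem of Zhao et al. (2021a).

**Theorem 1** *Let $\mathcal X$ and $\Theta$ be finite, let $0<c\le 1$, and let the labels come from a model $\theta_r\in\Theta$ with $\pi^0(\theta_r)>0$. If every query maximizes (3), then $\mathcal M(\pi^n)\to0$ almost surely.*

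**Proof.** A maximum is at least an average. By Lemma 1 and Jensen's inequality,

$$U^w(x_n;\pi^n)\ \ge\ \frac{c}{N_x}\sum_x p(x)K(x,\pi^n)^4\ \ge\ \frac{c}{N_x}\,\mathcal M(\pi^n)^4.\tag{4}$$

Let $\bar{\mathbb P}=\sum_\theta\pi^0(\theta)\mathbb P_\theta$, with expectation $\bar{\mathbb E}$, describe a run whose model is first drawn from the prior. By Bayes' rule, given the past and $x_n$, this model has law $\pi^n$, so $y_n$ has the predictive law used in (3). Therefore

$$\bar{\mathbb E}[U^w(x_n;\pi^n)]=\bar{\mathbb E}[\mathcal M^w(\pi^n)]-\bar{\mathbb E}[\mathcal M^w(\pi^{n+1})].\tag{5}$$

Summing (5) over $n$, and using (4) and $\mathcal M^w\ge0$, we get

$$\pi^0(\theta_r)\,\mathbb E_{\theta_r}\Big[\sum_{n\ge0}\mathcal M(\pi^n)^4\Big]\ \le\ \bar{\mathbb E}\Big[\sum_{n\ge0}\mathcal M(\pi^n)^4\Big]\ \le\ \frac{N_x}{c}\,\mathcal M^w(\pi^0)<\infty .$$

Since $\pi^0(\theta_r)>0$, the series is finite $\mathbb P_{\theta_r}$-almost surely, and so its terms tend to zero. $\square$

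### 3.3 CONSEQUENCES

The next two statements go beyond Theorem 1 and play no part in its proof. Their proofs are in Appendix B.

**Corollary 1** *In the setting of Theorem 1, for every $n\ge1$,*

$$\pi^0(\theta_r)\,\mathbb E_{\theta_r}[\mathcal M(\pi^n)]\ \le\ \bar{\mathbb E}[\mathcal M(\pi^n)]\ \le\ 2\Big(\frac{N_x}{3cn}\Big)^{1/3}.$$

The bound on the right depends neither on the number of models nor on how well they are separated.

**Corollary 2** *In the setting of Theorem 1, almost surely, $\psi_{\pi^n}$ has the same classification error as $\psi_{\theta_r}$ under the true model for all sufficiently large $n$.*

This makes precise the sense in which the algorithm reaches the true optimal classifier.

## 4 AN EXAMPLE

We check that the fourth power in Lemma 1 is the right one. Take a single candidate $x$ and $0<k\le1/9$. Let $\eta=3k$ with prior probability $1/3$, and $\eta=-3k$ otherwise. Then $K(x,\pi)=k$. The label $y=\pm1$ has probability $(1\mp k)/2$. After either label, predicting $-1$ remains optimal, and

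$$K(x,\pi_{x,\pm1})=k\pm\frac{4k^2}{1\mp k}.$$

The expected change in $K$ is zero, so ELR gives the query no value. The weighted acquisition value is $c$ times the variance of this change, namely $U^w(x;\pi)=16ck^4/(1-k^2)$. Letting $k\to0$ shows that Lemma 1 fails for every exponent below 4, even with a smaller positive constant.

## 5 CONCLUSIONS

The convergence of weighted-MOCU active learning follows from a variance bound and a telescoping sum. Because the bound is explicit, there is no need to determine the limit of the posterior or to track which candidates are queried infinitely often. The exponent in the one-step bound is optimal. We do not claim that the rate in Corollary 1 is optimal.

# Appendix

## A. PROOF OF THE LEMMA

**Proof of Lemma 1.** Draw $\theta\sim\pi$ and then $y\sim p(\cdot|x,\theta)$. In this proof, $\mathbb E$ and $\operatorname{Var}$ refer to this pair. Fix $x'\in\mathcal X$, let $s=-\psi_\pi(x')$ be the label that the OBC rejects there, and put $d=s\,\eta(x',\theta)$. Then $\mathbb E[d]\le0$, and by (1) the costs at $x'$ before and after the query are

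$$K=\mathbb E[d^+],\qquad K'=\min\big\{\mathbb E[d^+|y],\ \mathbb E[d^-|y]\big\}.$$

Let $L=\mathbb E[d^+|y]$ be the cost of keeping the old prediction, so that $\mathbb E[L]=K$. We have $K'\le L$ and $L+K'\le\mathbb E[d^++d^-|y]\le1$. Thus $T(L)-T(K')=(L-K')\big(1-c(L+K')\big)\ge0$, and

$$T(K)-\mathbb E[T(K')]\ \ge\ T(K)-\mathbb E[T(L)]\ =\ c\operatorname{Var}(L).\tag{6}$$

By (2) and (3), $U^w(x;\pi)$ is the $p(x')$-weighted sum of the left side of (6). Every term is nonnegative, so it suffices to show that $\operatorname{Var}(L)\ge K^4$ when $x'=x$. In that case $\mathbb E[sy|\theta]=d$, and

$$K^2\ \le\ \mathbb E[d^+d]\ \le\ \mathbb E[(d^+-K)\,d]\ =\ \mathbb E[(d^+-K)\,sy]\ =\ \mathbb E[(L-K)\,sy]\ \le\ \sqrt{\operatorname{Var}(L)}.$$

The five steps use, in order: Jensen's inequality with $d^+d=(d^+)^2$; the fact that $K\,\mathbb E[d]\le0$; conditioning on $\theta$; conditioning on $y$; and the Cauchy–Schwarz inequality with $|sy|=1$. $\square$

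## B. PROOFS OF THE COROLLARIES

**Proof of Corollary 1.** The first inequality follows from the definition of $\bar{\mathbb P}$. Since $0\le K\le\frac12$, we have $\mathcal M^w\le\mathcal M\le2\mathcal M^w$. Put $m_n=\bar{\mathbb E}[\mathcal M^w(\pi^n)]$ and $a=c/N_x$. It is enough to show that $m_n\le(3an)^{-1/3}$.

By (4), (5) and Jensen's inequality, $m_j-m_{j+1}\ge a\,m_j^4$ for every $j$. We may assume $m_n>0$, so that $m_0,\dots,m_n$ are all positive. For $j<n$, convexity of $t\mapsto t^{-3}$ gives

$$m_{j+1}^{-3}\ \ge\ m_j^{-3}+3m_j^{-4}(m_j-m_{j+1})\ \ge\ m_j^{-3}+3a .$$

Summing over $j$ yields $m_n^{-3}\ge3an$. $\square$

**Proof of Corollary 2.** Let

$$R_n=\sum_xp(x)\big[C_{\theta_r}(\psi_{\pi^n},x)-C_{\theta_r}(\psi_{\theta_r},x)\big]\ge 0$$

be the true excess error. Keeping only the term $\theta=\theta_r$ in the MOCU gives $\pi^n(\theta_r)R_n\le\mathcal M(\pi^n)$.

For $\varepsilon>0$, let $A_n$ be the event that $n$ is the first index with $\pi^n(\theta_r)\le\varepsilon$. This event is determined by the first $n$ observations, so Bayes' rule gives

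$$\pi^0(\theta_r)\,\mathbb P_{\theta_r}(A_n)=\bar{\mathbb E}[\pi^n(\theta_r)\mathbf 1_{A_n}]\le\varepsilon\,\bar{\mathbb P}(A_n).$$

The events $A_n$ are disjoint, so their union has $\mathbb P_{\theta_r}$-probability at most $\varepsilon/\pi^0(\theta_r)$. Letting $\varepsilon\to0$ shows that $\inf_n\pi^n(\theta_r)>0$ almost surely. By Theorem 1, $R_n\to0$ almost surely. There are only finitely many classifiers on $\mathcal X$, so $R_n$ takes finitely many values and is eventually zero. $\square$
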